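# Consensus Curves in Mixed Weighted-Average and Weighted-Median Opinion Dynamics: Weighted Undirected Networks Approximate Every Continuous Curve at Interior Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixed weighted-average (WA) and weighted-median (WM) opinion dynamics, converting WM individuals to WA never destroys a guarantee of consensus from every initial condition. Simulations also show consensus becoming more frequent as the WA proportion grows. This paper asks which shapes the probability of consensus can take as a function of that proportion. Initial opinions are independent and uniform, WA individuals are placed uniformly at random, and everyone has the same inertia coefficient in $(0,1)$. We first solve the large-population limit of a fully mixed community that gives a minority of its weight to one fixed source. Its consensus probability decreases, possibly to zero, and then jumps to one at a critical proportion. We then prove that, on any compact interval of proportions inside $(0,1)$, every continuous $[0,1]$-valued function is uniformly approximated by the consensus probability of a connected undirected network with integer weights and no self-loops. The same network works for a consensus tolerance $\varepsilon$, with additional error at most $4\varepsilon$. Consequently, on suitable networks, a typical realization loses and regains consensus any prescribed number of times as individuals are converted. The sizes and weights of these networks are not uniformly bounded.

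## 1. Introduction

### 1.1. Background and motivation

Cheng and Mei [1] study networks in which some individuals move toward a weighted average of their neighbors' opinions and the others toward a weighted median. They characterize consensus from every initial condition by the absence of two disjoint type-dependent cohesive sets. Conversions from WM to WA preserve this criterion, and in this sense WA individuals promote consensus.

Their numerical studies also measure a different quantity: how often consensus is reached from random opinions when a proportion $\rho$ of the individuals is chosen at random to use WA. We call the underlying function of $\rho$ the *consensus curve*. Every such curve in their 100-individual and sensitivity studies is nondecreasing. The criterion does not explain this, because consensus can occur when the criterion fails. Is monotonicity a property of the two mechanisms, or of the tested networks? If it can fail, what restrictions on the curve remain?

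### 1.2. Literature review

*Weighted-average and weighted-median models.* Repeated averaging [2] with positive inertia yields consensus on every connected undirected network. Mei et al. [3] introduce the WM mechanism, which can sustain dissensus. Its analysis through cohesive sets is developed in [4] for asynchronous updates and in [5] for continuous time. Mohr et al. [6] study its dynamics on networks numerically. These works concern populations with a single mechanism.

*Mixed WA–WM models.* The closest work is [1], which also reviews an earlier consensus theorem of Wu et al. for block-triangular networks. The main proportion study in [1] contains seven paired runs in which only the smaller WA proportion reaches the tolerance. In one five-node setting in its supplement, converting a specified individual lowers the count from 79 to 73 out of 200. These are finite-sample, finite-horizon observations, and [1] neither proves nor disproves monotonicity of the consensus curve.

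*Nonmonotone consensus and network constructions.* Schawe and Hernández [7] observe a re-entrant consensus phase in simulations of a heterogeneous bounded-confidence model. Networks assembled from special-purpose components appear in hardness proofs for WM and majority dynamics [4, 8]. In our setting, the component types are random and the opinions cannot be initialized. One of our components uses the idea of Moore and Shannon [9] that randomly behaving elements can be combined into a sharp threshold. We also use the standard random-walk representation of averaging and the variational formula for reversible chains [10].

### 1.3. Statement of contributions

All results assume independent uniform initial opinions, uniformly random WA placement, and an arbitrary common inertia coefficient in $(0,1)$.

First, we compute the limiting consensus curve of a fully mixed community with one fixed source, except at its critical proportion (Theorem 2). If the source receives weight $1/4$, the curve falls from $1/3$ to $0$ on $0\le\rho<1/3$ and equals $1$ for $\rho>1/3$.

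Second, we prove that consensus curves of connected, undirected, integer-weighted networks are dense among the continuous $[0,1]$-valued functions on every compact subinterval of $(0,1)$ (Theorem 10). This holds for exact consensus and, up to an additional $4\varepsilon$, for tolerance $\varepsilon$. On these networks, the criterion of [1] fails with high probability throughout the interval.

Third, we deduce that any pattern of consensus and dissensus at finitely many interior proportions occurs, on some such network, with high probability in a single realization (Corollary 11).

*Organization.* Section 2 defines the model and recalls the results we use. Section 3 contains the statements and proofs. Section 4 concludes.

## 2. Notation and model setup

### 2.1. Network and opinion dynamics

Let $A=(a_{ij})$ be a row-stochastic matrix on a set of $n$ individuals, and write $a_i(S)=\sum_{j\in S}a_{ij}$. The network is *undirected* if $A$ is obtained by normalizing the rows of a symmetric nonnegative weight matrix. A *configuration* assigns the type WA or WM to each individual.

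The response of a WA individual is $F_i(x)=\sum_j a_{ij}x_j$. The weighted medians of row $i$ are the minimizers of $c\mapsto\sum_j a_{ij}|c-x_j|$. The response $F_i(x)$ of a WM individual is the weighted median closest to $x_i$. For a fixed $\gamma\in(0,1)$, opinions evolve by
$$
x(k+1)=\gamma x(k)+(1-\gamma)F(x(k)). \tag{1}
$$
The definitions give $F(cx+c'\mathbf 1)=cF(x)+c'\mathbf 1$ for all real $c,c'$.

Following [1], a nonempty set $S$ is *type-dependent cohesive*, or simply *cohesive*, if $a_i(S)=1$ for its WA members and $a_i(S)\ge1/2$ for its WM members. Let $D(x)=\max_i x_i-\min_i x_i$.

**Lemma 1** (Known properties [1, Lemmas 1, 2, 11 and Theorems 5, 10, 12]). *System (1) has the following properties.*

1. *A number $c$ is a weighted median if and only if the opinions strictly below $c$ and those strictly above $c$ each carry weight at most $1/2$.*
2. *If $x\le y$, then $F(x)\le F(y)$.*
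3. *Every solution converges to an equilibrium $x^\star$. If $x^\star$ is nonconstant, the sets attaining its maximum and its minimum are cohesive.*
4. *On a cohesive set, the minimum opinion is nondecreasing in time and the maximum is nonincreasing.*
5. *Every solution converges to consensus if and only if no two cohesive sets are disjoint.*

### 2.2. Consensus curves and problem statement

We use the sampling protocol of [1] on a fixed network. A *realization* consists of a uniform vector $x(0)\in[0,1]^n$ and an independent uniform ordering of the individuals. At proportion $\rho$, the first $\lfloor\rho n\rfloor$ individuals use WA. Define
$$
P_\varepsilon(\rho)=\Pr\big(D(x^\star)\le\varepsilon D(x(0))\big),\qquad \varepsilon\ge0 .
$$
Thus $P_0$ is the probability of exact asymptotic consensus. Let $Q(\rho)$ be the probability that no two cohesive sets are disjoint. Then $Q\le P_0\le P_\varepsilon$, and $Q$ is nondecreasing [1, Remark 13].

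*Problem statement.* We ask (i) whether $P_0$ can decrease on a simple network, and (ii) which continuous functions it can approximate on connected undirected networks.

## 3. Theoretical analysis

Section 3.1 answers the first question. Sections 3.2–3.5 answer the second and are independent of Section 3.1.

### 3.1. A community with a decreasing consensus curve

**Theorem 2** (Community with a fixed source). *Consider system (1) with one source and $N$ followers. The source listens only to itself. Each follower assigns weight $1-q$ to the source and $q/N$ to every follower, including itself, where $1/2<q<1$. Put $\rho_c=1-1/(2q)$. Then*
$$
\lim_{N\to\infty}P_0(\rho)=
\begin{cases}
\max\Big\{0,\ 1-\dfrac{2\rho_c}{1-\rho}\Big\}, & 0\le\rho<\rho_c,\\[6pt]
1, & \rho_c<\rho\le1 .
\end{cases}
$$

*Proof.* A set avoiding the source is cohesive exactly when it consists of at least $(1-\rho_c)N$ followers, all WM. For $\rho>\rho_c$ and large $N$, there is no such set, and Lemma 1(5) applies.

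Let $\rho<\rho_c$. For large $N$, the WM followers form a cohesive set. Condition on the source's opinion $z$. By the symmetry $x\mapsto\mathbf 1-x$, and after discarding a null set, assume that $z<1/2$ and $(1-\rho)z\ne\rho_c$. The vector $y(k)=\gamma^{-k}(x(k)-z\mathbf 1)$ satisfies
$$
y(k+1)=y(k)+\tfrac{1-\gamma}{\gamma}F(y(k)).
$$
Let $Y$ be the set of WM followers with $y_i(0)<0$. By the law of large numbers, the following hold with probability tending to one:

- $\sum_i y_i(0)>0$;
- fewer than $N/2$ followers have $y_i(0)<0$, and none has $y_i(0)=0$;
- $|Y|/N$ lies strictly on the same side of $\rho_c$ as $(1-\rho)z$.

The first two properties give $F(y(0))\ge0$. By Lemma 1(2) and induction, $y(k)$ and $F(y(k))$ are nondecreasing in $k$. In particular, $y_i(k)\to\infty$ for every WA follower.

Suppose that $|Y|>\rho_cN$. While the coordinates in $Y$ are negative, the positive coordinates carry weight at most $q(1-|Y|/N)<1/2$. All WM responses are then zero. By induction, the WM coordinates of $y$ never change, so all WM opinions converge to $z$. Every cohesive set contains the source or a WM follower. Lemma 1(3) therefore gives $x^\star=z\mathbf 1$.

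Suppose that $|Y|<\rho_cN$. From some time on, all followers outside $Y$ have $y_i\ge c$ for a fixed $c>0$. They carry weight greater than $1/2$, so the response of every WM follower is at least $c$. At a finite time, all WM followers therefore hold opinions strictly above $z$. Lemma 1(4) gives dissensus.

Hence the conditional probability of consensus tends to one if $\min\{z,1-z\}>\rho_c/(1-\rho)$, and to zero under the opposite strict inequality. Integrating over $z$ proves the formula. ∎

The proof identifies how a conversion can destroy consensus. A cohesive set can converge to an outside opinion only if its opinion interval keeps containing that opinion. WA individuals can shift the set until this fails. The next construction controls the proportions at which such a shift occurs.

### 3.2. A family of undirected networks

The network has a root pair, whose limiting opinion is close to a random value $z$, and several branches. Each branch ends in a *cell* that is cohesive only when $b$ specified individuals use WM. The cell receives an input from one of two points of a long path. The near point quickly displays $z$. The far point displays approximately $1/2$ for a long time before $z$ arrives. A random switch selects the far point when $\rho$ exceeds a threshold. A cohesive cell then settles near $1/2$ and cannot follow the later change.

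**Definition 3** (The network). Fix positive integers $b,d,m,T,N,N'$, an integer $L\ge5$, and thresholds $0<\alpha_1<\dots<\alpha_M$. Edges have *base weight* $1$ unless stated otherwise. Each node is joined by an undirected edge to each of its *parents*.

Two root nodes $o,o'$ are joined by one edge, and each is the parent of the other. There are $N'$ leaves with parent $o$. For each threshold $\alpha=\alpha_j$, add a separate branch with three parts.

1. The *stem* has nodes $v_1,\dots,v_{d+T}$. The parent of $v_i$ is $v_{i-1}$, where $v_0=o$. Write $s=v_{d+T}$.
2. The *board* has nodes $u_{l,r}$ for $0\le r\le l\le m$. For $l<m$, the parents of $u_{l,r}$ are $u_{l+1,r}$, with base weight $2$, and $u_{l+1,r+1}$. The only parent of $u_{m,r}$ is $s$ if $r\ge\alpha m/3$, and $v_d$ otherwise. Write $u=u_{0,0}$.
3. The *cell* $H$ consists of a hub $h$, of $b-1$ *keys*, and of $N$ *arms*.
   - Each key is joined to $h$ with base weight $2$ and to $v_d$ with base weight $1$.
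   - Each arm has nodes $w_1,\dots,w_L$. With $w_0=h$, the edge $\{w_{i-1},w_i\}$ has base weight $L^3-2i$. There are also edges $\{h,w_i\}$ for $2\le i\le L$.
   - Let $\Lambda$ be the total base weight between $h$ and $H\setminus\{h\}$. Join $h$ to $u$ with base weight $\Lambda-1$.

Give the roots rank $0$, and give every other node outside the cells an integer rank larger than those of its parents. Give all cell nodes one common rank larger than all the others. For $\sigma>0$, the weight of an edge is its base weight times $\sigma^r$, where $r$ is the larger rank of its endpoints. Let $A^\sigma$ be the row-normalized matrix.

This network is connected, undirected, and has no self-loops. If $1/\sigma$ is an integer, a common rescaling makes all weights integers.

The rows of cell nodes do not depend on $\sigma$. As $\sigma\to0$, the matrix $A^\sigma$ tends to a matrix $A^0$ in which nodes outside the cells listen only to their parents, in proportion to the base weights.

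In $A^0$, every node other than a hub assigns more than half of its weight to one neighbor, its *guide*. Outside the cells, the guide is the parent with the largest base weight. The guide of a key is $h$. The guide of $w_i$ is $w_{i-1}$, since $L^3-2i>(L^3-2i-2)+1$. From now on, $\sigma\ge0$ is small enough that these majorities remain strict.

For a given configuration, obtain $B^\sigma$ from $A^\sigma$ by redirecting all the weight of each WM individual to its guide, or to $u$ in the case of a hub. Put
$$
K^\sigma=\gamma I+(1-\gamma)B^\sigma .
$$
A cell *straddles* $c$ at time $k$ if
$$
\min_{i\in H\setminus\{h\}}x_i(k)\le c\le\max_{i\in H\setminus\{h\}}x_i(k).
$$

**Lemma 4** (Responses). *In the network of Definition 3, every individual other than a WM hub satisfies $x_i(k+1)=(K^\sigma x(k))_i$. The response of a WM hub is the projection of $x_u$ onto the opinion interval of $H\setminus\{h\}$. Consequently,*
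$$
|x_i(k+1)-c|\le\sum_jK^\sigma_{ij}\,|x_j(k)-c| \tag{2}
$$
*for every $i$, provided that, when $i$ is a WM hub, its cell straddles $c$ at time $k$.*

*Proof.* An opinion carrying more than half of the weight is the unique weighted median. This proves the first claim.

A hub has integer base weights with odd total $2\Lambda-1$. No set of its neighbors carries exactly half of the weight, so its weighted median is unique. Every other cell node has base weight at least $1$ at the hub. Hence the base weight strictly on either side of the stated projection is at most $\Lambda-1$, and Lemma 1(1) identifies the projection as the median.

Finally, projection onto an interval containing $c$ does not increase the distance to $c$. ∎

In particular, for a fixed configuration, initial condition, and time $k$, the vector $x(k)$ is continuous in $\sigma$ at $0$.

We use (2) through the random walk $(X_l)$ with transition matrix $K^\sigma$ and $X_0=i$. Let $\tau$ be its hitting time of some set. Suppose that $g_j(k+1)\le(K^\sigma g(k))_j$ for all $k$ and all nodes $j$ that the walk can visit before $\tau$. Induction on $l$ gives
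$$
g_i(k)\le\mathbb E\,g_{X_{\tau\wedge l}}\big(k-(\tau\wedge l)\big),\qquad 0\le l\le k, \tag{3}
$$
where $\tau\wedge l=\min\{\tau,l\}$.

The *transmission* $t\in[0,1]$ of a branch is the probability that the $K^0$-walk from $u$ leaves the board at $s$. It depends only on the types in that board.

### 3.3. Cohesive sets and slow arms

Call a cell *sealed* if its hub and all its keys use WM. Put
$$
z=\tfrac12\big(x_o(0)+x_{o'}(0)\big),\qquad \beta=|2\gamma-1| .
$$

**Lemma 5** (Cohesive sets and the root opinion). *Consider system (1) on the network of Definition 3, with a fixed configuration and initial condition.*

1. *Every sealed cell is cohesive. Every cohesive set avoiding $o$ contains a sealed cell.*
2. *Suppose that each stem has a WM individual among $v_1,\dots,v_d$. Let $R$ consist of the roots, the leaves, and each stem up to and including its first WM individual. Then $R$ is cohesive. For small $\sigma$, its opinions converge to a common value $z^\sigma$, and $z^\sigma\to z^0=z$ as $\sigma\to0$. For each $\theta\in(\max\{\gamma,\beta\},1)$, the error at time $k$ is $O(\theta^k)$, uniformly for small $\sigma$.*

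*Proof.* In a cell, the arm nodes have no outside neighbors, while the hub and keys assign a majority of their weight to the cell. Thus a sealed cell is cohesive.

Let $S$ be cohesive and avoid $o$. It contains the guide of each of its members other than hubs. Successive guides lead from every node outside the cells to $o$, so $S$ contains only cell nodes. Within a cell they lead to the hub, so $S$ contains some hub $h$. If $S$ missed another node of that cell, then $a_h(S)\le(\Lambda-1)/(2\Lambda-1)<1/2$. Hence $S$ contains the whole cell. The hub and keys have neighbors outside $S$, so they use WM.

For the second statement, the WA members of $R$ have all their neighbors in $R$, and the WM members have their guides in $R$. Therefore $R$ is cohesive, and its opinions evolve autonomously under the stochastic block $K_R^\sigma$. The block $K_R^0$ is block triangular. It has the simple eigenvalue $1$, and its other eigenvalues are $2\gamma-1$ and $\gamma$. The spectral projector $\Pi^\sigma$ at $1$ is thus continuous at $\sigma=0$. Define $z^\sigma$ by $\Pi^\sigma x_R(0)=z^\sigma\mathbf 1$. Then $z^\sigma\to z$, and
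$$
x_R(k)-z^\sigma\mathbf 1=(K_R^\sigma-\Pi^\sigma)^kx_R(0),\qquad k\ge1 .
$$
If a matrix has spectral radius below $\theta$, then for some $p$ its $p$th power has norm below $\theta^p$. This inequality persists for nearby matrices, whose $k$th powers are therefore uniformly $O(\theta^k)$. Applying this to $K_R^0-\Pi^0$ completes the proof. ∎

The next lemma shows that an all-WA arm remembers its initial opinions for a time of order $L^2$, and that no arm remembers them much longer.

**Lemma 6** (Time scale of the arms). *There are $\kappa\in(0,12/L^2]$ and a probability vector $\nu$, depending only on $L$, with the following properties. Put $\lambda=1-(1-\gamma)\kappa$.*

1. *On an all-WA arm, the average $y(k)=\sum_{i=1}^L\nu_ix_{w_i}(k)$ satisfies*
$$
y(k+1)=\lambda y(k)+(1-\lambda)x_h(k). \tag{4}
$$
2. *From any node of a sealed cell, the $K^\sigma$-walk hits the hub in expected time at most $L^2/(1-\gamma)$, whatever the types in the arms.*

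*Proof.* The block of $A^\sigma$ on an arm is irreducible and substochastic, and each row deficit is the positive weight assigned to $h$. Let $1-\kappa<1$ be its Perron eigenvalue and $\nu$ its left Perron probability vector. The $\nu$-average of the row deficits is $\kappa$, which gives (4).

The base weights $\omega_{ij}$ are symmetric. Hence $\kappa$ is the minimum of
$$
\frac{\sum_{\{i,j\}}\omega_{ij}(\phi_i-\phi_j)^2}{\sum_i\big(\sum_j\omega_{ij}\big)\phi_i^2}
$$
over nonzero $\phi$ supported on the arm. For $\phi_{w_i}=i$, the numerator is at most $L^4+L^3\le2L^4$, and the denominator is at least $(L^3/2)(L^3/3)$. Thus $\kappa\le12/L^2$.

For the second statement, assign the value $\psi(i)=i(2L-i)$ to $w_i$. This function increases from $0$ to $L^2$ on $\{0,\dots,L\}$. A move from $w_i$ goes to $w_{i-1}$ with probability greater than $1/2$, and otherwise to $w_{i+1}$ or $h$. For $0<i<L$, the expected value after a move is therefore at most
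$$
\tfrac12\big(\psi(i-1)+\psi(i+1)\big)=\psi(i)-1 .
$$
For $i=L$, it is at most $\psi(L-1)=\psi(L)-1$. A move occurs with probability $1-\gamma$ at each step, so optional stopping gives the bound. From a WM key, the first move reaches $h$. ∎

### 3.4. Consensus and dissensus in the constructed networks

Fix $\eta\in(0,1/36]$ and an even integer $C\ge2/((1-\gamma)\eta)$. Set
$$
T=CL^2,\qquad \Theta=e^{24C},\qquad \zeta=\frac{\eta}{4\Theta}. \tag{5}
$$
Since $\kappa\le12/L^2<1/2$, we have
$$
\lambda^{-k}\le(1-\kappa)^{-k}\le e^{24k/L^2}. \tag{6}
$$
At $k=T$, the right-hand side equals $\Theta$. The constant $\zeta$ does not depend on $L$, which will allow the boards to be chosen before the arms.

A configuration and an initial condition in $[0,1]^n$ form a *regular pair* if:

- **(C1)** each stem has a WM individual among $v_1,\dots,v_d$;
- **(C2)** each cell has an all-WA arm with all initial opinions in $[0,\eta]$, and another with all initial opinions in $[1-\eta,1]$;
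- **(C3)** for $\sigma=0$, each stem satisfies $|x_s(k)-1/2|\le\zeta$ for $L\le k\le T$;
- **(C4)** $z\in[3\eta,1-3\eta]$.

For a nonnegative sequence $g$ and $0\le k\le\infty$, write
$$
I_k(g)=(1-\lambda)\sum_{0\le l<k}\lambda^{-l-1}g(l).
$$
Note that $I_k(1)=\lambda^{-k}-1$. Solving (4) gives
$$
\lambda^{-k}(y(k)-c)=y(0)-c+(1-\lambda)\sum_{l<k}\lambda^{-l-1}(x_h(l)-c).
$$
Apply this identity to the two arms in (C2). For every $c\in[2\eta,1-2\eta]$, it yields
$$
I_k(|x_h-c|)\le\eta\quad\Longrightarrow\quad\text{the cell straddles $c$ at time $k$.} \tag{7}
$$

In the next two lemmas, "large $L$" depends only on $\gamma,\eta,d,m$. "Small $\sigma$" may depend on all other parameters and on the regular pair.

**Lemma 7** (Low transmission gives exact consensus). *Let $L$ be large. Consider a regular pair for which every branch with a sealed cell has transmission at most $\zeta$. For all small $\sigma$, the solution of (1) converges to consensus.*

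*Proof.* Fix a sealed cell. We show that it straddles $z^\sigma$ at all times.

Let $U$ be the set of nodes of its branch that lie neither in $R$ nor in an arm. The arms meet the rest of the network only at the hub, which uses WM. Therefore the rows of $K^\sigma$ indexed by $U\cup R$ are supported in $U\cup R$. Define
$$
\begin{aligned}
&g_i^\sigma(k)=|x_i(k)-z^\sigma| && (i\in R),\\
&g_i^\sigma(0)=1,\quad g_i^\sigma(k+1)=(K^\sigma g^\sigma(k))_i && (i\in U).
\end{aligned}
$$

*The estimate at $\sigma=0$.* Let $\tau$ be the time at which the $K^0$-walk from $h$ hits $o$. Let $\tau'$ be independent of the walk, with $\Pr(\tau'>l)=\beta^l$ for $l\ge0$, where $0^0=1$. Since $g_o^0(k)\le\beta^k$, inequalities (2) and (3) give
$$
g_h^0(k)\le\Pr(\tau>k)+\mathbb E\big[\beta^{k-\tau};\,\tau\le k\big]=\Pr(\tau+\tau'>k).
$$
Summing yields $I_\infty(g_h^0)\le\mathbb E\lambda^{-\tau-\tau'}-1$.

The walk makes $m+d+2$ moves if it leaves the board at $v_d$, and $T$ more if it leaves at $s$. The waiting times for these moves are geometric and are independent of each other and of the route. Each contributes a factor $(1-\gamma)/(\lambda-\gamma)=(1-\kappa)^{-1}$ to $\mathbb E\lambda^{-\tau}$. For large $L$ we have $\lambda>\max\{\gamma,\beta\}$, so
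$$
I_\infty(g_h^0)\le\frac{1-\beta}{\lambda-\beta}\,(1-\kappa)^{-(m+d+2)}\big(1-t+t(1-\kappa)^{-T}\big)-1 .
$$
The first two factors tend to $1$ as $L\to\infty$. By (5) and (6), the third is at most $1+\eta/4$. Thus $I_\infty(g_h^0)\le\eta/2$ for large $L$.

*The estimate for small $\sigma$.* Choose $\theta\in(\max\{\gamma,\beta\},\lambda)$. The block of $K^0$ on $U$ is triangular in a suitable ordering, with diagonal entries $\gamma$. As in Lemma 5, the powers of the corresponding block of $K^\sigma$ are uniformly $O(\theta^k)$. The inputs from $R$ are also uniformly $O(\theta^k)$. Hence $g_h^\sigma(k)=O((k+1)\theta^k)$, uniformly for small $\sigma$.

For each $k$, we have $g_h^\sigma(k)\to g_h^0(k)$. Dominated convergence gives $I_\infty(g_h^\sigma)\le\eta$ for small $\sigma$. By (C4), we may also assume that $z^\sigma\in[2\eta,1-2\eta]$.

*Straddling at all times.* We claim that $|x_i(k)-z^\sigma|\le g_i^\sigma(k)$ on $U\cup R$. This holds at time $0$. If it holds through time $k$, then (7) shows that the cell straddles $z^\sigma$ at time $k$. Inequality (2) then gives the claim at time $k+1$. Thus the claim and the straddling hold at all times.

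*The limit.* Take $\sigma$ small enough for all sealed cells. We have $x_o^\star=z^\sigma$, and each sealed cell straddles $z^\sigma$ in the limit. Suppose that $\max_i x_i^\star>z^\sigma$. By Lemma 1(3), the maximizing set is cohesive, and it avoids $o$. By Lemma 5(1), it contains a sealed cell, which contradicts straddling. The minimum is treated in the same way, so $x^\star=z^\sigma\mathbf 1$. ∎

**Lemma 8** (High transmission gives a gap). *Let $L$ be large. Consider a regular pair for which some branch with a sealed cell has transmission at least $1-\zeta$. For all small $\sigma$, the limit of (1) satisfies*
$$
D(x^\star)\ge|z-\tfrac12|-4\eta .
$$

*Proof.* Work in that branch, first with $\sigma=0$. The walk from $u$ leaves the board after $m+1$ moves, which take expected time $(m+1)/(1-\gamma)$. Apply (3) to the deviations $|x_i-1/2|\le1$, with this exit time and $l=L$. Condition (C3) and Markov's inequality give
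$$
|x_u(k)-\tfrac12|\le\zeta+(1-t)+\frac{m+1}{(1-\gamma)L},\qquad 2L\le k\le T .
$$
Define $g(0)=1$ and $g(k+1)=\gamma g(k)+(1-\gamma)|x_u(k)-1/2|$. Then $g\le1$, and for large $L$,
$$
g(k)\le\gamma^L+2\zeta+\frac{m+1}{(1-\gamma)L}\le3\zeta,\qquad 3L\le k\le T .
$$
By (5) and (6), again for large $L$,
$$
I_T(g)\le(\lambda^{-3L}-1)+3\zeta\Theta\le e^{72/L}-1+\tfrac34\eta\le\eta .
$$
Induction using (7) and (2), now with $c=1/2$, gives $|x_h(k)-1/2|\le g(k)$ for $k\le T$. Since $T/2\ge3L$, the hub is within $\eta$ of $1/2$ throughout $[T/2,T]$.

For any other cell node $i$, apply (3) with the hitting time of $h$, with $k=T$ and $l=T/2$. Lemma 6(2) gives
$$
|x_i(T)-\tfrac12|\le\eta+\frac{2L^2}{(1-\gamma)T}\le2\eta .
$$
By continuity in $\sigma$, the whole cell is within $3\eta$ of $1/2$ at time $T$ for all small $\sigma$. It is cohesive, so it stays there. Lemma 5(2) gives $|x_o^\star-z|\le\eta$ for small $\sigma$, and the bound follows. ∎

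### 3.5. Approximation of continuous curves

Raising $\rho$ has two opposite effects on these networks. It makes sealed cells rarer, and it switches more boards to high transmission. The thresholds can balance these effects in any prescribed way.

**Lemma 9** (Choice of thresholds). *Let $J\subset(0,1)$ be a compact interval, $f:J\to[0,1]$ a continuous function, and $\eta>0$. There are a positive integer $b$ and thresholds $0<\alpha_1<\dots<\alpha_M$ such that the functions $p(\rho)=(1-\rho)^b$ and $G(\rho)=\#\{j:\alpha_j<\rho\}$ satisfy, on $J$,*
$$
p\le\eta,\qquad \big|(1-p)^{G}-f\big|\le2\eta,\qquad (1-p)^M\le\eta .
$$

*Proof.* By the Weierstrass theorem, there is a polynomial $\varphi$, positive on $J$, with $|e^{-\varphi}-f|\le\eta$ on $J$. The logarithmic derivative of $\Phi=\varphi/p$ is $\varphi'/\varphi+b/(1-\rho)$, which is positive on $J$ for large $b$. Extend $\Phi$ from $J$ to an increasing homeomorphism of $[0,\infty)$. Put $\alpha_j=\Phi^{-1}(j)$ for $1\le j\le M$, where $M\ge\max_J\Phi$.

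Then $|G-\Phi|\le1$ on $J$, so $|pG-\varphi|\le p$. As $b\to\infty$, we have $p\to0$ and hence $(1-p)^G\to e^{-\varphi}$, both uniformly on $J$. A large $b$ gives the first two inequalities. Increasing $M$ gives the third without changing $G$ on $J$. ∎

**Theorem 10** (Approximation of every continuous curve). *Let $\gamma\in(0,1)$ and $\delta\in(0,1/2)$, and let $f:[\delta,1-\delta]\to[0,1]$ be continuous. There is a connected undirected network, with positive integer edge weights and no self-loops, on which system (1) satisfies*
$$
f(\rho)-\delta\le P_0(\rho)\le P_\varepsilon(\rho)\le f(\rho)+\delta+4\varepsilon
\qquad\text{and}\qquad Q(\rho)\le\delta
$$
*for all $\rho\in[\delta,1-\delta]$ and all $\varepsilon\ge0$.*

*Proof.* Put $J=[\delta,1-\delta]$ and $\eta=\delta/26$. Choose $b$ and the thresholds by Lemma 9, and $C,\Theta,\zeta$ as in (5). Choose $\Delta>0$ so that distinct thresholds are more than $2\Delta$ apart. The remaining parameters are chosen in the order $m,d,L,N,N',\sigma$.

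*Independent types.* Suppose first that each individual uses WA independently with probability $\rho\in J$. We bound six failure probabilities by $\eta$ each, uniformly in $\rho$.

1. At most one branch has $|\alpha_j-\rho|<\Delta$. Its cell is sealed with probability $p(\rho)\le\eta$. We count this as a failure.

2. A move from $u_{l,r}$ with $l<m$ increases $r$ with probability $1/3$ if that node uses WA, and with probability $0$ otherwise. A route through the board visits distinct nodes, whose types are independent. Hence the transmission of branch $j$ satisfies
$$
\mathbb E\,t_j=\Pr\big(\mathrm{Bin}(m,\rho/3)\ge\alpha_jm/3\big).
$$
We require $t_j\le\zeta$ whenever $\alpha_j\ge\rho+\Delta$, and $t_j\ge1-\zeta$ whenever $\alpha_j\le\rho-\Delta$. By the inequalities of Chebyshev and Markov, this fails with probability at most $9M/(4\zeta m\Delta^2)$. Choose $m$ to make this at most $\eta$.

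3. Condition (C1) fails with probability at most $M(1-\delta)^d$. Choose $d$ to make this at most $\eta$.

4. For $\sigma=0$, each stem node responds with its parent's opinion, whatever its type. Thus, for $k\le T$,
$$
x_s(k)=\sum_{l=0}^k\binom kl(1-\gamma)^l\gamma^{k-l}\,x_{v_{d+T-l}}(0).
$$
The sum of the squared coefficients is at most the largest coefficient, which is $O(k^{-1/2})$. By Hoeffding's inequality [11], (C3) fails with probability at most $2M\sum_{k\ge L}\exp(-c_\gamma\zeta^2\sqrt k)$, where $c_\gamma>0$ depends only on $\gamma$. Choose $L$ so that this is at most $\eta$ and Lemmas 7 and 8 apply.

5. Condition (C2) fails with probability at most $2M\big(1-(\delta\eta)^L\big)^N$. Choose $N$ to make this at most $\eta$.

6. Condition (C4) fails with probability $36\eta^2\le\eta$.

Let $\mathcal E_0$ and $\mathcal E_1$ be the events that the hypotheses of Lemma 7 and Lemma 8 hold, respectively. Suppose that none of the six failures occurs. If no cell with $\alpha_j<\rho$ is sealed, then $\mathcal E_0$ holds. Otherwise $\mathcal E_1$ holds. The unconditional probability that no such cell is sealed is $(1-p(\rho))^{G(\rho)}$. By Lemma 9,
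$$
\Pr(\mathcal E_0)\ge f(\rho)-8\eta,\qquad \Pr(\mathcal E_1)\ge1-f(\rho)-8\eta. \tag{8}
$$
Also, the event $\mathcal E_2$ that (C1) holds and some cell is sealed has probability at least $1-2\eta$.

*A fixed number of WA individuals.* These three events involve neither $\sigma$ nor the $N'$ leaves at $o$, and the number of other nodes is now fixed. As $N'\to\infty$, their types under the protocol of Section 2.2 converge in total variation to independent types, uniformly in $\rho\in J$. Choose $N'$ so that the distance is at most $\eta$. Then (8) holds with $9\eta$ in place of $8\eta$, and $\Pr(\mathcal E_2)\ge1-3\eta$. On $\mathcal E_2$, the set $R$ and a sealed cell are disjoint and cohesive. Hence $Q(\rho)\le3\eta\le\delta$.

*The choice of $\sigma$.* Fix a configuration, and let $\sigma\to0$ through reciprocals of integers. Consider the initial conditions for which $\mathcal E_0$ or $\mathcal E_1$ holds but the conclusion of the corresponding lemma fails. By Lemmas 7 and 8, the indicator of this set tends pointwise to zero, so its measure tends to zero. There are finitely many configurations. A single $\sigma>0$ therefore makes this measure at most $\eta$ for all of them.

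For this network, $P_0(\rho)\ge f(\rho)-10\eta$. Moreover, outside an event of probability at most $f(\rho)+10\eta$, we have $D(x^\star)\ge|z-1/2|-4\eta$. Since $D(x(0))\le1$ and the density of $z$ is at most $2$,
$$
P_\varepsilon(\rho)\le f(\rho)+10\eta+\Pr\big(|z-\tfrac12|\le\varepsilon+4\eta\big)\le f(\rho)+26\eta+4\varepsilon .
$$
Since $26\eta=\delta$, the proof is complete. ∎

Within one realization, the WA sets at different proportions are nested and the initial opinions are identical. The theorem therefore also controls sequences of conversions.

**Corollary 11** (Repeated loss and recovery of consensus). *Let $\gamma\in(0,1)$, $0<\rho_1<\dots<\rho_r<1$, $S\subseteq\{1,\dots,r\}$, and $\delta'>0$. There is a connected undirected integer-weighted network on which, with probability at least $1-\delta'$, a realization reaches consensus at $\rho_j$ for every $j\in S$ and converges to dissensus at every other $\rho_j$.*

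*Proof.* Choose a continuous $f$ with $f(\rho_j)=1$ for $j\in S$ and $f(\rho_j)=0$ otherwise. Apply Theorem 10 with $\delta<\min\{\delta'/r,\rho_1,1-\rho_r\}$, and take a union bound. ∎

For example, on one fixed network with $\gamma=1/2$, at least 99% of realizations reach consensus at all of $\rho=0.1,0.3,0.5,0.7,0.9$ and at none of $\rho=0.2,0.4,0.6,0.8$.

**Remark 12** (Finite horizons and scope). For $\varepsilon>0$, the probability of reaching tolerance $\varepsilon$ by time $k$ increases to a limit between $P_0$ and $P_\varepsilon$. On the network of Theorem 10, it therefore lies between $f-2\delta$ and $f+\delta+4\varepsilon$ for all sufficiently long horizons. At the tolerance $10^{-4}$ used in [1], the last term is $0.0004$.

The endpoint $\rho=1$ must be excluded, because $P_0(1)=1$ on every connected undirected network. Theorem 10 makes no claim at $\rho=0$. It also does not contradict the trends reported in [1] for particular Watts–Strogatz and Barabási–Albert ensembles.

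## 4. Conclusion

WA individuals preserve guarantees of consensus, but they need not make consensus more likely. Under uniform initial opinions, random placement, and common inertia, the consensus probability of a large community with one minority source falls before it jumps to one. On connected weighted undirected networks, it can approximate any continuous curve on a compact interval of interior proportions. A monotonicity theorem for consensus curves must therefore use more about the network than connectivity and symmetric weights.

The networks in Theorem 10 are large, and their weights span many scales. It remains open whether the same approximation is possible with equal weights or bounded degrees, and whether the ensemble curves simulated in [1] are exactly monotone.
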